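# The Limits of Universally Optimal Shortest Paths in the HYBRID Distributed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The HYBRID model combines unlimited communication along the edges of a graph with a small amount of all-to-all communication. Chang, Hecht, Leitersdorf, and Schneider (PODC 2024) gave *universally optimal* algorithms for all-pairs shortest paths (APSP) in this model: on every graph, they are within a polylogarithmic factor of the best algorithm built for that graph. These algorithms take $\tilde O(\mathcal{NQ}_n)$ rounds, where $\mathcal{NQ}_n$ is the *neighborhood quality*. Their stretch is $1+\varepsilon$ on unweighted graphs and $O(\log n/\log\log n)$ on weighted graphs.

We show that both stretch bounds are at the limit of what is possible, and we determine how much is lost beyond it. The competing algorithm knows the graph but not the identifiers. In the weighted case, either the weights are on the nodes and hidden from it, or they are on the edges and known to it.

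- For unweighted graphs, the best competitiveness is $\tilde\Theta(1/\varepsilon)$ for $n^{-1/28}\le\varepsilon\le1$, and $\tilde\Theta(n^{1/4})$ for exact distances.
- For weighted graphs, universal optimality is possible if and only if the stretch is $\Omega(\log n/\log\log n)$.
- For weighted graphs and constant stretch in $[1,3)$, $(3,5)$, $(5,7)$, and $(13,15)$, the best competitiveness is $\tilde\Theta(n^{1/4})$, $\tilde\Theta(n^{1/8})$, $\tilde\Theta(n^{1/10})$, and $\tilde\Theta(n^{1/22})$, respectively.

These statements are unconditional and concern HYBRID$_0$, where the set of identifiers is initially unknown. The lower bounds also hold in HYBRID. If arbitrary edge weights are hidden, we show that every constant stretch requires $\tilde\Omega(\mathcal{NQ}_n^2)$ rounds on some known topology with $\mathcal{NQ}_n=n^{\Omega(1)}$. This matches flooding the whole graph.

## 1 Introduction

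Many networks offer a fast way to talk to nearby nodes and a slow way to talk to arbitrary ones. The HYBRID model of Augustine, Hinnenthal, Kuhn, Scheideler, and Schneider [AHKSS20] abstracts this situation, and shortest paths have been its main test case. The worst-case complexity of APSP is $\tilde\Theta(\sqrt n)$ rounds, both for exact distances and for coarse approximations [AHKSS20, KS20]. In the worst case, then, accuracy is free.

The graphs behind this lower bound contain a long bare path, and other graphs may allow much faster algorithms. *Universal optimality* [GKP98, HWZ21] asks for one algorithm that is nearly as fast on every graph as any algorithm designed for that graph. Chang, Hecht, Leitersdorf, and Schneider [CHLS24] achieved this for broadcast, aggregation, and two approximate versions of APSP. In each case the complexity is given by their parameter *neighborhood quality*. For exact distances, and for constant stretch on weighted graphs, the known running times can exceed this parameter by polynomial factors. This raises the following question.

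> *How accurate can a universally optimal APSP algorithm be, and what does further accuracy cost?*

### 1.1 Our Contribution

The *competitiveness* of an algorithm is the largest ratio, over all graphs, between its running time and that of the best algorithm for the graph. Universal optimality means polylogarithmic competitiveness. To our knowledge, no superpolylogarithmic lower bound on the competitiveness of APSP in this model was known. Table 1 summarizes our results, and Section 1.4 defines the settings.

| graphs | stretch | previous upper bound\* | upper bound | our lower bound |
|---|---|---|---|---|
| unweighted | $1+\varepsilon$, $\ n^{-1/28}\le\varepsilon\le1$ | $1/\varepsilon^2$ | $1/\varepsilon$ | $1/\varepsilon$ |
| unweighted | exact | $n^{1/4}$ | $n^{1/4}$ | $n^{1/4}$ |
| weighted | constant in $[1,3)$ | $n^{1/4}$ | $n^{1/4}$ | $n^{1/4}$ |
| weighted | constant in $(3,5)$ | $n^{1/6}$ | $n^{1/8}$ | $n^{1/8}$ |
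| weighted | constant in $(5,7)$ | $n^{1/6}$ | $n^{1/10}$ | $n^{1/10}$ |
| weighted | constant in $(13,15)$ | $n^{1/14}$ | $n^{1/22}$ | $n^{1/22}$ |
| weighted | any $\alpha\ge2$ | $n^{1/(\alpha-1)}$ | $n^{1/(\alpha-1)}$ | $n^{1/(3\alpha+4)}$ |

\* Obtained by combining the algorithms of [CHLS24, KS20] with flooding.

*Table 1: Competitiveness of APSP in HYBRID$_0$, up to polylogarithmic factors.*

**Thresholds for universal optimality.** On unweighted graphs, stretch $1+\varepsilon$ admits a universally optimal algorithm exactly when $1/\varepsilon$ is polylogarithmic. On weighted graphs, the threshold is stretch $\Theta(\log n/\log\log n)$. The algorithms of [CHLS24] reach both thresholds.

**Tight bounds beyond the thresholds.** The first six rows of the table are tight, and four of them need new algorithms. None relies on a girth conjecture.

**Limits of neighborhood quality.** Our two weighted settings do not cover a competitor from which arbitrary *edge* weights are hidden. We do not decide whether universal optimality is attainable against that weaker competitor. We do show that its running time is not described by $\mathcal{NQ}_n$: even with the topology and identifiers known, $\tilde O(\mathcal{NQ}_n)$ rounds on all graphs require stretch $\Omega(\log n/\log\log n)$.

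### 1.2 Notations

Graphs $G=(V,E)$ are undirected and connected, and $n=|V|$ is sufficiently large. Weights are positive integers bounded by a fixed polynomial that is at least $n$. We write $d(u,v)$ for weighted distance, $d^h(u,v)$ for the least weight of a path with at most $h$ edges, and $D$ for the hop diameter. The set of nodes within $t$ hops of a node or node set $A$ is $\mathcal B_t(A)$. The neighborhood quality [CHLS24] is

$$\mathcal{NQ}_m=\max_{v\in V}\ \min\big(\{t\ge1:|\mathcal B_t(v)|\ge m/t\}\cup\{D\}\big).$$

The function $\log$ has base 2, and tildes hide factors polylogarithmic in $n$. "W.h.p." means with probability at least $1-n^{-c}$ for any desired constant $c$.

### 1.3 Models

Nodes know $n$, compute without restriction, and communicate in synchronous rounds. In each round, a node may send arbitrarily long *local* messages to its neighbors. It may also send and receive $O(\log n)$ *global* messages of $O(\log n)$ bits. Thus everything a node receives globally in one round, including the senders' identifiers, can be described by $\gamma\in O(\log^2n)$ bits. Initially, a node knows its own identifier, those of its neighbors, and the weights at itself and its incident edges.

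In HYBRID, the set of identifiers is $[n]=\{1,\dots,n\}$. In HYBRID$_0$, identifiers are distinct elements of $[n^c]$ for a constant $c$, which we take to be at least 2, and a node can address only identifiers that it knows. Every HYBRID$_0$ algorithm is also a HYBRID algorithm.

### 1.4 Problems

In *APSP with stretch $\alpha$*, every node $u$ outputs the list of all $n$ identifiers. For the identifier of each node $v$, it gives an estimate in $[d(u,v),\alpha d(u,v)]$.

**Universal optimality.** Following [CHLS24, Section 1.4], we split an instance into a fixed part $S$, to which a competitor may be tailored, and a remaining input $I$. We consider three settings.

- *Unweighted:* $S$ is the graph $G$, and $I$ is the assignment of identifiers.
- *Node-weighted:* $S$ is the graph $G$, and $I$ consists of the identifiers and node weights $\nu$. The edge $uv$ has weight $\nu(u)+\nu(v)$.
- *Edge-weighted:* $S$ is $G$ together with its edge weights, and $I$ is the assignment of identifiers. Competitors that know the weights are also considered in [CHLS24, Theorem 11].

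**Definition 1.1 (Competitiveness).** Let $T_{\mathcal A}(S)$ be the least $t\ge1$ such that, for every $I$, algorithm $\mathcal A$ halts within $t$ rounds with all outputs correct, with probability at least $2/3$. We admit only algorithms for which this is finite for every $S$. Let $\mathrm{OPT}(S)=\min_{\mathcal A}T_{\mathcal A}(S)$. The *best competitiveness* is

$$\min_{\mathcal A}\ \max_{S\text{ with }n\text{ nodes}}\ T_{\mathcal A}(S)/\mathrm{OPT}(S).$$

For stretch $\alpha$ in HYBRID$_0$, we denote it by $C_{\mathsf U}(\alpha)$ in the unweighted setting and by $C_{\mathsf W}(\alpha)$ in either weighted setting. A universally optimal algorithm exists when it is $\tilde O(1)$.

Every statement about $C_{\mathsf W}$ holds in both weighted settings.

### 1.5 Further Related Work

Neighborhood quality was developed in the preprints that [CHLS24] combines. In one of them, Schneider [Sch23] asked whether it gives the right bound for a wider range of shortest paths problems. Existentially optimal deterministic approximations of APSP were given in [AG21].

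The closest lower bound is due to Kuhn and Schneider [KS22]. To bound the time needed to build distance oracles and routing schemes, they place a random subgraph of a balanced high-girth graph behind long parallel paths. We use this idea and a version of their information argument. Their paths are bare, so their bounds do not exceed $O(\mathcal{NQ}_n)$ on their own graphs. Our task is to keep the bottleneck while making every neighborhood large.

For unweighted graphs we adapt the incompressible graphs of Abboud and Bodwin [AB17], in a layered form close to that of [ABP18]. Those graphs build on ideas from [Hes03, CE06]. Our weighted algorithm is an asymmetric version of Matoušek's embedding into $\ell_\infty$ [Mat96].

### 1.6 Roadmap

Section 2 states the results and explains the ideas. Section 3 collects known tools and constructs the competitor. Section 4 gives the algorithms, and Section 5 proves the lower bounds on running time. Section 6 derives the bounds on competitiveness.

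## 2 Technical Overview

We first identify the quantity that an algorithm has to compete with.

**Theorem 1 (Benchmark).** *In each of the three settings, for every $S$ and every stretch, $\mathrm{OPT}(S)\in\tilde\Theta(\mathcal{NQ}_n)$ in HYBRID$_0$. The upper bound also holds in HYBRID.*

The lower bound is essentially [CHLS24, Theorem 10]. For the upper bound, the competitor must discover which identifier sits at which node of the graph it knows. A fingerprint of $O(n\log n)$ bits is enough to test all $n!$ possibilities.

### 2.1 Unweighted Graphs

**Theorem 2 (Unweighted APSP).** *For all $0\le\varepsilon\le1$,*

$$C_{\mathsf U}(1+\varepsilon)\in\tilde\Omega\big(\min\{\varepsilon^{-1/2},n^{1/4}\}\big)\cap\tilde O\big(\min\{\varepsilon^{-1},n^{1/4}\}\big).$$

*In particular, it is $\tilde\Theta(n^{1/4})$ for $\varepsilon\le n^{-1/2}$. For $\varepsilon\ge n^{-1/28}$, it is $\tilde\Theta(1/\varepsilon)$. The lower bounds also hold in HYBRID.*

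For the bound $1/\varepsilon$, let $\ell\approx1/\varepsilon$. The graphs of [AB17] consist of $\Theta(\ell)$ stages of length $\ell$, and they encode a bit by lengthening a route from about $\ell^2$ to about $\ell^2+\ell$. We give every stage a hub at distance $\ell$ from its entry nodes. This makes $\mathcal{NQ}_n\in O(\ell)$. The encoded bits survive, because visiting a hub wastes at least $\ell$ steps. Delivering them to the nodes that must output them takes $\tilde\Omega(\ell^2)$ rounds.

### 2.2 Weighted Graphs

**Theorem 3 (Stretch threshold).** *For every $\alpha=\alpha(n)\ge2$,*

$$C_{\mathsf W}(\alpha)\in\tilde\Omega\big(n^{1/(3\alpha+4)}\big)\cap\tilde O\big(n^{1/(\alpha-1)}\big).$$

*The lower bound also holds in HYBRID.*

The upper bound is from [CHLS24]. The hidden factors in Theorems 1–3 do not depend on $\varepsilon$ or $\alpha$, and $n^{\Theta(1/\alpha)}$ is polylogarithmic exactly when $\alpha\in\Omega(\log n/\log\log n)$. This gives the two thresholds.

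**Corollary 2.1.** *In HYBRID$_0$, unweighted APSP with stretch $1+\varepsilon\le2$ has a universally optimal algorithm if and only if $1/\varepsilon\in\tilde O(1)$. In either weighted setting, stretch $\alpha$ has one if and only if $\alpha\in\Omega(\log n/\log\log n)$.*

For constant stretch we obtain sharper exponents.

**Theorem 4 (Constant stretch).** *Fix an integer $k\ge1$. Let $e_k=1/(3k+1)$ if $k$ is odd and $e_k=1/(3k+2)$ if $k$ is even.*

1. *For every constant $\alpha>2k-1$, and for $\alpha=k=1$, we have $C_{\mathsf W}(\alpha)\in\tilde O(n^{e_k})$.*
2. *If $k\in\{1,2,3,7\}$, then $C_{\mathsf W}(\alpha)\in\tilde\Omega(n^{e_k})$ for every constant $1\le\alpha<2k+1$. This also holds in HYBRID.*

The hard graphs have $w$ parallel paths of length $s$, with a heavy hub across every layer. If there are $O(sw)$ nodes in total, then $\mathcal{NQ}_n\in O(\sqrt s)$. Yet in $t<s$ rounds, the far ends of the paths can jointly learn only $\tilde O(t^2w)$ bits. To force $t\approx s$, we must hide $s^2w$ bits in a high-girth bipartite graph with sides of size $w$ and $O(sw)$.

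The degrees should therefore be about $s^2$ on one side and $s$ on the other. Generalized quadrangles and the Ree–Tits octagons exist with exactly this imbalance, which explains the cases $k=3$ and $k=7$. For the other values of $k$, and at the odd integer stretches $3,5,7,\dots$, we do not prove matching bounds.

The same construction works on a single known topology if the bits are hidden in edge weights.

**Theorem 5 (Quadratic gap).** *Let $\alpha=\alpha(n)\ge1$, and let $q$ be an integer with $1\le q\le n^{1/(3\alpha+4)}/3$. There is an $n$-node graph with $\mathcal{NQ}_n\in\Theta(q)$ on which APSP with stretch $\alpha$ and unknown edge weights in $[n]$ requires $\Omega(q^2/\log n)$ rounds in HYBRID. This holds even if the topology and all identifiers are known. For constant $\alpha<3$, it holds for all $1\le q\le n^{1/4}/2$.*

Since $D<3\mathcal{NQ}_n^2$ on every graph, a larger gap is impossible up to the logarithmic factor.

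### 2.3 Matching Algorithms

**Theorem 6 (Unweighted algorithm).** *For $0<\varepsilon\le1$, unweighted APSP with stretch $1+\varepsilon$ can be solved deterministically in $\tilde O(\mathcal{NQ}_n/\varepsilon)$ rounds in HYBRID$_0$.*

**Theorem 7 (Weighted algorithm).** *Fix an integer $k\ge2$ and a constant $\alpha>2k-1$, and write $q=\mathcal{NQ}_n$. APSP with stretch $\alpha$ and arbitrary polynomially bounded edge weights can be solved w.h.p. in HYBRID$_0$ in*

$$\tilde O\big(q+(nq^{k-1})^{1/(2k)}\big)\text{ rounds for odd }k,\qquad\tilde O\big(q+(nq^{k})^{1/(2k+1)}\big)\text{ rounds for even }k.$$

For comparison, [CHLS24, Theorem 8] gives stretch 3 in $\tilde O((nq^2)^{1/4})$ rounds. Theorem 7 gives any constant stretch above 3 in $\tilde O(q+(nq^2)^{1/5})$ rounds.

The algorithm exploits an asymmetry. In $\tilde O(t)$ rounds, every node can *learn* its approximate distances to $t^2$ random sets, but it can *broadcast* only $t^2/q^2$ of them. We estimate $d(u,v)$ from everything that $u$ has learned and the few values that $v$ has broadcast. At the critical point $t=q^2$, these two numbers are $t^2$ and $t$, the same as the degrees in the lower bound.

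## 3 Neighborhood Quality as a Benchmark

In this section and the next, $q=\mathcal{NQ}_n$.

### 3.1 Basic Tools

**Lemma 3.1** ([CHLS24, Theorems 1, 2, 13 and Lemmas 3.3, 3.5–3.7]). *We have $D<3q^2$ and $q\in O(\sqrt n)$. The following can be done deterministically in HYBRID$_0$.*

1. *For $y\ge1$, broadcast $yn$ arbitrarily placed messages of $O(\log n)$ bits in $\tilde O(q\sqrt y)$ rounds.*
2. *Given a vector in $\mathbb F_p^n$ at every node, with $p\in n^{O(1)}$, let all nodes learn the sum in $\tilde O(q)$ rounds.*
3. *In $\tilde O(q)$ rounds, compute $q$ and choose at most $q$ leaders so that every node $v$ knows a leader $r(v)$ within $4q\lceil\log n\rceil$ hops.*
4. *Compute $(1+\eta)$-approximate distances from a single source in $\tilde O(1/\eta^2)$ rounds.*

All our algorithms begin by computing $q$ and broadcasting all identifiers. They then use ranks in $[n]$ as identifiers and operate as in HYBRID.

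Exact weighted APSP takes $\tilde O(\sqrt n)$ rounds w.h.p. by [KS20], and $O(D)$ rounds by flooding. It can therefore be solved in

$$\tilde O\big(\min\{q^2,\sqrt n\}\big)\subseteq\tilde O\big(q\,n^{1/4}\big)\tag{1}$$

rounds, where we bound the minimum by the geometric mean.

We also use skeleton graphs [UY91] and helper sets [KS20], as in [CHLS24, Lemmas 6.3 and 9.2].

**Lemma 3.2.** *Let $1\le t\le\sqrt n$, and let $R$ contain each node independently with probability $1/t$. For some $h\in O(t\log n)$, the following hold w.h.p.*

1. *$1\le|R|\le2n/t$.*
2. *Any two nodes are joined by a shortest path on which every $h$ consecutive nodes include a node of $R$. Hence the skeleton graph, which joins nodes of $R$ within $h$ hops by edges of weight $d^h$, preserves distances on $R$.*
3. *For some $\mu\in\tilde\Theta(t)$, in $\tilde O(t)$ rounds every node of $R$ can be assigned $\mu$ helpers within $\tilde O(t)$ hops, so that each node helps $\tilde O(1)$ nodes.*

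### 3.2 An Algorithm for a Known Graph

**Lemma 3.3.** *In each of the three settings and for every $S$, exact APSP has $\mathrm{OPT}(S)\in\tilde O(q)$ in both HYBRID$_0$ and HYBRID.*

*Proof.* Let $a_{ij}=0$ if the nodes of ranks $i$ and $j$ are not adjacent. Otherwise, let $a_{ij}$ be the weight of their edge in the edge-weighted setting, and $1$ in the other two settings. Fix a prime $p\in n^{O(1)}$ larger than $n^4$ and than all possible weights. The polynomial

$$\Phi(X)=\sum_{i<j}a_{ij}X^{(i-1)n+j}\in\mathbb F_p[X]$$

has degree at most $n^2$ and determines all $a_{ij}$.

Node 1 broadcasts $n$ independent uniform points of $\mathbb F_p$. Node $i$ evaluates the terms with first index $i$ at these points. By Lemma 3.1(2), all nodes learn the $n$ values of $\Phi$.

The algorithm has $S$ hard-wired. Every node goes through the $n!$ numberings of the nodes of $S$, forms the corresponding polynomial, and takes the first numbering that gives the same $n$ values. A polynomial different from $\Phi$ passes this test with probability at most $(n^2/p)^n\le n^{-2n}$. So with probability at least $1-n^{-n}$, only correct numberings pass.

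If the fixed part of the actual instance is $S$, some numbering passes. After the node weights, if any, are broadcast, every node knows the whole instance. This takes $\tilde O(q)$ rounds. If no numbering passes, the nodes flood the graph, so the algorithm is also correct on all other instances. ∎

## 4 Competitive Shortest Paths

### 4.1 $(1+\varepsilon)$-Approximate APSP in Unweighted Graphs

*Proof of Theorem 6.* Choose leaders by Lemma 3.1(3). Let $\rho=4q\lceil\log n\rceil$ and $h=\lceil6\rho/\varepsilon\rceil$. Every node explores the graph to depth $h+2\rho$, which takes $\tilde O(q/\varepsilon)$ rounds.

Every node $v$ then broadcasts $r(v)$ and $d(v,r(v))$. Every leader broadcasts its distance to each leader within $h+2\rho$ hops. These are at most $n+q^2\in O(n)$ messages, so $\tilde O(q)$ rounds suffice. They define a weighted graph $H$ on $V$, known to all nodes, with $d_H\ge d$.

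If $d(u,v)\le h$, then $u$ knows this distance. Otherwise it outputs $d_H(u,v)$. To bound this value, let $m=\lceil d(u,v)/h\rceil$, and take nodes $u=z_0,\dots,z_m=v$ in order along a shortest path, with consecutive ones at most $h$ apart. Consecutive nodes of the sequence $u,r(z_0),\dots,r(z_m),v$ are equal or adjacent in $H$. Hence

$$d_H(u,v)\le d(u,v)+2\rho(m+1)\le d(u,v)+6\rho\,d(u,v)/h\le(1+\varepsilon)\,d(u,v).\qquad∎$$

### 4.2 Distances to Many Sets

Fix an integer $\Lambda\in n^{O(1)}$ larger than the weight of any simple path, and set $d(v,\emptyset)=\Lambda$. The next lemma extends the scheduling method of [CHLS24, Section 9] from single sources to sets of sources.

**Lemma 4.1.** *Let $q\le t\le\sqrt n$, let $K\in\tilde O(t^2)$, and let $0<\eta\le1$ with $1/\eta\in\tilde O(1)$. Suppose each node knows which of the sets $Y_1,\dots,Y_K\subseteq V$ contain it. In $\tilde O(t)$ rounds, w.h.p., every node $v$ can learn for each of these sets $Y$ an integer $f_Y(v)$ with*

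$$d(v,Y)\le f_Y(v)\le(1+\eta)\,d(v,Y).$$

*Proof.* Sample $R$ and compute helpers as in Lemma 3.2. By exploring to depth $h$, each node $v$ learns $o_Y(v)=\min\{\Lambda,d^h(v,Y)\}$ for all $Y$. For $z\in R$ and $v\in V$,

$$d(z,Y)=\min_{z'\in R}\big(d(z,z')+o_Y(z')\big),\tag{2}$$

$$d(v,Y)=\min\Big\{o_Y(v),\ \min_{z\in R}\big(d^h(v,z)+d(z,Y)\big)\Big\}.\tag{3}$$

Indeed, no term on the right is too small, by the triangle inequality. For equality, take the path of Lemma 3.2(2) to a nearest member of $Y$. Use its last node in $R$ for (2), and its first node in $R$, if there is one, for (3). Both identities are immediate for $Y=\emptyset$.

**Reduction to a single source.** Let $M=\lceil4n/\eta\rceil$. Form a graph $H_Y$ from two copies of the skeleton graph. In the upper copy all weights are 1, and in the lower copy all weights are multiplied by $M$. Join the two copies of each $z\in R$ by an edge of weight $Mo_Y(z)+1$. The source is a fixed upper node.

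By (2), the distance from the source to the lower copy of $z$ lies between $Md(z,Y)$ and $Md(z,Y)+n$. For the lower bound, consider the last edge of a path that changes copies. Let $\phi$ be a $(1+\eta/2)$-approximation of this distance. Then

$$d(z,Y)\le\phi/M\le(1+\eta/2)\,d(z,Y)+\eta/2.$$

Since $d(z,Y)$ is a nonnegative integer, $f_Y(z)=\lfloor\phi/M\rfloor$ is as required. All other nodes obtain their values from (3) in $h$ further rounds.

**Scheduling.** It remains to run the algorithm of Lemma 3.1(4) on all $K$ graphs $H_{Y_a}$. First broadcast the assignment of helpers, which consists of $\tilde O(n)$ messages. The $j$-th helper of $z$ simulates both copies of $z$ in all instances $a\equiv j\pmod\mu$.

Consider one round of all instances. Local messages travel $\tilde O(t)$ hops in $G$ and are delivered simultaneously. For global messages, split the instances into $\lceil K/\mu\rceil\in\tilde O(t)$ batches of at most $\mu$ consecutive indices. Within a batch, each real node simulates at most $\sigma\in\tilde O(1)$ virtual nodes, which we number in a publicly known way. Devote one step to each of the $\sigma^2$ pairs of a sender number and a receiver number. In such a step, a real node sends for one virtual node and receives for one, so the capacities are respected.

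One simulated round thus costs $\tilde O(t)$ rounds, and there are $\tilde O(1)$ simulated rounds. ∎

### 4.3 $O(1)$-Approximate APSP in Weighted Graphs

*Proof of Theorem 7.* Let $t\ge q$ be the least integer with $t^{2k}\ge nq^{k-1}$ if $k$ is odd, and with $t^{2k+1}\ge2nq^k$ if $k$ is even. We show that $\tilde O(t)$ rounds suffice. By (1), we may assume $t\le\sqrt n$.

Let $x=t^2$ and $y=\lceil t^2/q^2\rceil\le x$. If $k$ is odd, let $R=V$. If $k$ is even, sample $R$ as in Lemma 3.2. In both cases, the choice of $t$ gives

$$x^{\lceil k/2\rceil}\,y^{\lfloor k/2\rfloor}\ge|R|.\tag{4}$$

Since $\alpha>2k-1$, there is a constant $\theta\in(1,2]$ with

$$\frac{k/\theta-(k-1)\theta}{(2k-1)\theta}\ge\frac1\alpha.\tag{5}$$

Define $\eta\in\Theta(1/\log n)$ by $(1+\eta)^{\log n+1}=\theta$, and let $\lambda$ be a sufficiently large constant multiple of $\lceil\log n\rceil$.

**Algorithm.**

1. For each rate $p=2^{-j}$ with $1\le j\le\lceil\log(8xn)\rceil$, create $\lambda$ *groups* of $x$ sets. Each set contains each node of $R$ independently with probability $p$.
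2. Compute the values $f_Y(v)$ for all these sets by Lemma 4.1.
3. In each group, node $v$ *reports* the first $y$ sets and one set that minimizes $f_Y(v)$. It broadcasts the index of each reported set $Y$ and the value $f_Y(v)$.
4. Each $u\in R$ sets $g(u,u)=0$. For $v\ne u$, it computes

$$g(u,v)=\max_{Y\text{ reported by }v}\ \max\Big\{\frac{f_Y(u)}{1+\eta}-f_Y(v),\ \frac{f_Y(v)}{1+\eta}-f_Y(u)\Big\}.$$

There are $\tilde O(t^2)$ sets, so Step 2 takes $\tilde O(t)$ rounds. Step 3 broadcasts $\tilde O(yn)$ messages in $\tilde O(q\sqrt y)=\tilde O(t)$ rounds.

We claim that w.h.p.

$$d(u,v)\le\alpha\,g(u,v)\le\alpha\,d(u,v)\qquad\text{for all }u\in R,\ v\in V.\tag{6}$$

For odd $k$, this proves the theorem. For even $k$, after $h\in\tilde O(t)$ more local rounds, every node $u$ outputs

$$\min\Big\{d^h(u,v),\ \min_{z\in R}\big(d^h(u,z)+\alpha\,g(z,v)\big)\Big\}.$$

By (6), every term is at least $d(u,v)$. By Lemma 3.2(2), some term is at most $\alpha d(u,v)$.

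**Analysis.** Each term in the definition of $g(u,v)$ is at most $|d(u,Y)-d(v,Y)|\le d(u,v)$. This is the second inequality of (6).

For the first inequality, fix $u\in R$ and $v\ne u$, and let $\delta=d(u,v)/((2k-1)\theta)$. Write $R(z,r)=\{z'\in R:d(z,z')\le r\}$. As in [Mat96], we grow balls alternately around the two nodes. For $0\le i\le k$, let $c_i=u$ if $k-i$ is even and $c_i=v$ otherwise. Let $X_i=R(c_i,i\delta)$.

For either parity of $k$ we have $c_0\in R$, so $|X_0|=1$. Put $\rho_i=x$ if $c_i=v$ and $\rho_i=y$ if $c_i=u$. By (4), $\rho_0\cdots\rho_{k-1}\ge|R|\ge|X_k|$. Hence some $i<k$ satisfies

$$|X_{i+1}|\le\rho_i|X_i|.$$

Take the least such $i$, so that $X_i\ne\emptyset$. The sets $R(c_i,\theta i\delta)$ and $X_{i+1}$ are disjoint, because $\theta i\delta+(i+1)\delta<d(u,v)$.

Call a nonempty set $Y\subseteq R$ *good* if $f_Y(c_i)\le\theta i\delta$ and $Y\cap X_{i+1}=\emptyset$. A good set has $f_Y(c_{i+1})>(i+1)\delta$. If $v$ reports one, then (5) gives

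$$g(u,v)\ge\Big(\frac{i+1}{\theta}-i\theta\Big)\delta\ge\Big(\frac k\theta-(k-1)\theta\Big)\delta\ge\frac{d(u,v)}{\alpha}.$$

It remains to show that $v$ reports a good set. We use that a set of rate $p$ misses $m$ given nodes of $R$ with probability at least $1-pm$. If $pm\le1$, it meets them with probability at least $pm/2$.

*Case $c_i=u$.* Take the rate $p$ with $1/8<py|X_i|\le1/4$. A set of this rate meets $X_i$ with probability at least $1/(16y)$. Independently, it misses $X_{i+1}$ with probability at least $3/4$. If both happen, it is good. Node $v$ reports the first $y$ sets in each of the $\lambda$ groups of this rate. The probability that none of them is good is at most $(1-3/(64y))^{\lambda y}\le e^{-\lambda/50}$.

*Case $c_i=v$.* Here we use the minimizing set, and must ensure that approximation errors do not change which set that is. Let $r_m=(1+\eta)^mi\delta$. Since $1\le|X_i|$ and $|R|\le n$, some integer $0\le m\le\log n$ satisfies $|R(v,r_{m+1})|\le2|R(v,r_m)|$. Put $X=R(v,r_m)$ and $X'=R(v,r_{m+1})$. Then $X_i\subseteq X\subseteq X'$ and $r_{m+1}\le\theta i\delta$.

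Take the rate $p$ with $1/8<px|X|\le1/4$, and fix a group of this rate. For a set $Y$ in the group, let $\mathcal E_Y$ be the intersection of three independent events:

- $Y$ meets $X$, which has probability at least $1/(16x)$;
- $Y$ misses $X_{i+1}$, which has probability at least $3/4$;
- all other sets of the group miss $X'$, which has probability at least $1/2$.

The $x$ events $\mathcal E_Y$ are mutually exclusive, so one of them occurs with probability at least $3/128>1/50$. If $\mathcal E_Y$ occurs, then $f_Y(v)\le r_{m+1}<f_{Y'}(v)$ for every other set $Y'$ of the group. So $Y$ is reported, and it is good. All $\lambda$ groups fail with probability at most $e^{-\lambda/50}$.

A union bound over the pairs $(u,v)$ proves (6). ∎

## 5 Lower Bounds

### 5.1 Preliminaries

We use a counting form of the node communication argument of [KS22, CHLS24].

**Lemma 5.1.** *Consider $2^b$ instances on a common node set $V$, a set $A\subseteq V$, and an integer $r$. Suppose that:*

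1. *the set $\mathcal B_r(A)$, and the neighbors and initial knowledge of each of its nodes, are the same in all instances;*
2. *no joint output of the nodes of $A$ is correct for two of the instances.*

*If an algorithm solves each instance within $t\le r$ rounds with probability at least $2/3$, then $t\gamma|\mathcal B_t(A)|\ge b-1$.*

*Proof.* By averaging, we can fix the random bits of all nodes so that the algorithm succeeds on at least $\frac23\cdot2^b$ instances. Record the global messages received by $\mathcal B_t(A)$ in the first $t$ rounds. This record has $t\gamma|\mathcal B_t(A)|$ bits.

By condition 1 and induction on $i$, the record determines the states of all nodes of $\mathcal B_{t-i}(A)$ after round $i$. In particular, it determines the output of $A$. By condition 2, the successful instances have distinct records. ∎

*Proof of Theorem 1.* The upper bound is Lemma 3.3. For the lower bound, we may assume $q=\mathcal{NQ}_n\ge3$. By the definition of $\mathcal{NQ}_n$, some node $v$ has $|\mathcal B_{q-1}(v)|<n/(q-1)\le n/2$.

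Fix the weights and number the nodes $1,\dots,n$. Node $i$ receives identifier $i$ if it lies in this ball, and either $i$ or $n+i$ otherwise. This gives at least $2^{n/2}$ instances with the same fixed part. Their identifier sets differ, so the output of $v$ distinguishes them. Lemma 5.1 with $A=\{v\}$ and $r=q-2$ shows that $t>q-2$ or $t\gamma n/(q-1)\ge n/2-1$. Hence $t\in\Omega(q/\gamma)$. ∎

From now on, the identifiers are a fixed numbering by $[n]$. The remaining lower bounds therefore hold in both models.

### 5.2 Lower Bounds from Unbalanced Graphs of High Girth

**Definition 5.2 (Core).** A *$(k,s)$-core of width $w$* is a bipartite graph with sides $P,Q$ and edge set $F$, with no cycle of length at most $2k$, such that

$$|P|=w,\qquad|Q|\le sw,\qquad|F|\ge s^2w.$$

**Lemma 5.3.** *The following cores exist.*

1. *For all integers $k,s\ge1$, a $(k,s)$-core of width $4^ks^{3k-2}$.*
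2. *For every integer $s\ge1$, a $(1,s)$-core of width $s$.*
3. *For every $s=2^{2j+1}$ with $j\geq 0$, a $(2,s)$-core of width $s^3$, a $(3,s)$-core of width $O(s^4)$, and a $(7,s)$-core of width $O(s^{10})$.*

*Proof.* (1) Take $|P|=w=4^ks^{3k-2}$ and $|Q|=sw$, and include each edge independently with probability $p=2s/w$. The expected number of edges is $2s^2w$. The expected number of cycles of length at most $2k$ is at most

$$\sum_{j=2}^k\frac{(|P||Q|p^2)^j}{2j}=\sum_{j=2}^k\frac{(4s^3)^j}{2j}\le(4s^3)^k=s^2w.$$

For some outcome, deleting an edge from each such cycle leaves at least $s^2w$ edges.

(2) Take the complete bipartite graph $K_{s,s^2}$.

(3) For $k=2$, let $P=\mathbb F_s^3$, let $Q$ consist of the $s^4$ affine lines with a direction of the form $(1,a,b)$, and let $F$ be incidence. Each point lies on $s^2$ of these lines, and two points share at most one line.

For $k=3$ and $k=7$, we use generalized polygons. In a generalized $g$-gon of order $(s,s^2)$, every line has $s+1$ points, every point lies on $s^2+1$ lines, and the incidence graph has girth $2g$. The following are classical (see [VM98]):

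- For every prime power $s$, there is a generalized quadrangle of order $(s,s^2)$. It has $(s+1)(s^3+1)$ points.
- For every $s=2^{2j+1}$, there is a generalized octagon of order $(s,s^2)$, the Ree–Tits octagon. It has $(s+1)(s^3+1)(s^6+1)$ points.

Let $P$ be the points and $Q$ the lines. Then $|F|=(s^2+1)w$ and $|Q|=w(s^2+1)/(s+1)\le sw$. The girths are 8 and 16, as required. ∎

**Lemma 5.4.** *Fix a constant $\zeta\in(0,1]$, and let $k\in O(\log n)$. Suppose there is a $(k,s)$-core of width $w_0$ with $5sw_0\le n$. Then there is a family of $n$-node graphs, all with $\mathcal{NQ}_n\in\Theta(\sqrt s)$, for which each of the following tasks requires $\Omega(s/\log n)$ rounds in the worst case:*

1. *APSP with stretch $2k+1-\zeta$ on the graphs of the family, under one fixed node weighting;*
2. *APSP with stretch $2k+1-\zeta$ on one particular graph of the family, under all edge weightings with values in $[n]$;*
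3. *unweighted APSP with stretch $1+\varepsilon$ on the graphs of the family, for any $\varepsilon<1/(s+1)$.*

*Proof.* A disjoint union of $(k,s)$-cores is a $(k,s)$-core. So there is one, say $(P,Q,F)$, whose width $w$ satisfies $5sw\le n\le10sw$.

**Construction.** For $Z\subseteq F$, the graph $G_Z$ consists of:

- a path $p_0p_1\cdots p_s$ for each $p\in P$;
- a *hub* $z_i$ for each $0\le i\le s$, adjacent to all nodes $p_i$;
- the nodes of $Q$, each adjacent to $z_0$;
- an edge $p_0v$ for each $pv\in Z$.

This uses at most $(s+1)(w+1)+sw\le5sw$ nodes. Add leaves at $z_0$ to reach exactly $n$. *Layer $i$* consists of $z_i$ and all nodes $p_i$.

**Neighborhood quality.** Every node is within two hops of all nodes $p_i$ of some layer. Hence, for $r\le s$, every ball of radius $r+2$ has at least $rw$ nodes. Let $r=\lceil\sqrt{10s}\rceil$. If $r\le s$, then $(r+2)rw\ge n$ gives $\mathcal{NQ}_n\le r+2$. Otherwise, $s$ and $D$ are bounded by a constant. Conversely, $3\mathcal{NQ}_n^2>D\ge s$. So $\mathcal{NQ}_n\in\Theta(\sqrt s)$.

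**Distances.** Let $A=\{p_s:p\in P\}$. We show that in each task, any correct output of $A$ determines $Z$. Fix an edge $pv\in F$.

For task 1, let $M=\lceil(2k+1)(2s+1)/\zeta\rceil$. Give weight $M$ to the nodes of $Q$, weight $(2k+1)M$ to the hubs, and weight 1 to all other nodes. Since $s^2\le|F|/w\le|Q|\le n$, all resulting edge weights are in $O(k^2\sqrt n)$, and hence at most $n$.

If $pv\in Z$, then $d(p_s,v)\le M+2s+1$. A correct estimate is therefore at most

$$(2k+1-\zeta)(M+2s+1)<(2k+1)M.$$

Suppose $pv\notin Z$. A path through a hub has weight at least $(2k+1)M$. A simple path from $p_s$ to $v$ that avoids the hubs runs down to $p_0$ and then uses only edges of $Z$, because the other long paths are dead ends. Together with $pv$, these edges form a cycle in the core, of length at least $2k+2$. So there are at least $2k+1$ of them, each heavier than $M$. Thus $d(p_s,v)\ge(2k+1)M$, and the estimate reveals whether $pv\in Z$.

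For task 2, use the graph $G_F$ with the same edge weights, except that the edges of $F\setminus Z$ get weight $(2k+1)M$. A path lighter than $(2k+1)M$ lies in $G_Z$, so the same test applies.

For task 3, a path from $p_s$ to $v$ needs $s$ edges between layers and one edge into $v$. So $d(p_s,v)=s+1$ if $pv\in Z$. Otherwise, $d(p_s,v)\ge s+2>(1+\varepsilon)(s+1)$.

**Communication.** The set $\mathcal B_{s-1}(A)$ lies in layers $1,\dots,s$, where no node's neighbors or initial knowledge depend on $Z$. For $1\le t\le s-1$, we have $|\mathcal B_t(A)|\le(t+1)(w+1)\le4tw$. By Lemma 5.1 with $b=|F|$, an algorithm that takes $t$ rounds satisfies $t\ge s$ or $4t^2w\gamma\ge s^2w-1$. In both cases, $t\in\Omega(s/\log n)$. ∎

*Proof of Theorem 5.* Let $k=\lceil\alpha/2\rceil$, $\zeta=1$, and $s=q^2$. Then $\alpha\le2k$ and $3k-1<(3\alpha+4)/2$. The hypothesis on $q$ gives $k\in O(\log n)$ and $5s\le n^{1/(3k-1)}$. The core of Lemma 5.3(1) therefore satisfies

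$$5sw_0=5\cdot4^ks^{3k-1}\le(5s)^{3k-1}\le n.$$

Now apply Lemma 5.4(2). For constant $\alpha<3$, instead take $k=1$, $\zeta=\min\{1,3-\alpha\}$, and the core of Lemma 5.3(2). It has $5sw_0=5q^4\le n$. ∎

### 5.3 A Lower Bound for Approximations in Unweighted Graphs

Lemma 5.4(3) encodes each bit as an additive gap of 1, and so it yields competitiveness only $\varepsilon^{-1/2}$. To reach $1/\varepsilon$, the gap must be as large as $\mathcal{NQ}_n$ itself. The wires and routes below are a layered form of the construction in [AB17]. We add the hubs, which control $\mathcal{NQ}_n$, and the tail, which creates the bottleneck.

**Lemma 5.5.** *Let $\ell\ge2$ be an integer with $24\ell^{28}\le n$. There is a family of unweighted $n$-node graphs with $\mathcal{NQ}_n\le24\ell$ on which APSP with stretch $1+1/(3\ell)$ requires $\Omega(\ell^2/\log^2n)$ rounds in the worst case.*

*Proof.* Let $N$ be the largest integer with $6\ell^{18}N^2\le n$. Then $N\ge2\ell^5$. Define

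$$\Gamma=\mathbb Z_{\ell^3}\times\mathbb Z_{\ell^3}\times\mathbb Z_N,\qquad U=\{(a,b,a^2+b^2):a,b\in[\ell^2]\}\subseteq\Gamma.$$

We have $|U|=\ell^4$. Let $w=|\Gamma|^2|U|=\ell^{16}N^2$, so that $6w\ell^2\le n\le24w\ell^2$. For $u,u_1,\dots,u_\ell\in U$,

$$u_1+\dots+u_\ell=\ell u\ \text{ in }\Gamma\quad\Longrightarrow\quad u_1=\dots=u_\ell=u.\tag{7}$$

To see this, note that as integer vectors both sides lie in $[\ell^3]\times[\ell^3]\times[2\ell^5]$, so they are equal over the integers. Expanding then gives $\sum_j\big((a_j-a)^2+(b_j-b)^2\big)=0$.

**Stages.** There are $3\ell$ stages, numbered $1-\ell,\dots,2\ell$. Each stage has $w$ *wires*, indexed by $(g,u)\in\Gamma^2\times U$. A wire is a path on $\ell$ nodes, with a designated first and last node. Each stage also has a hub, joined to the first node of each of its wires by a separate path of $\ell$ edges, called a *spoke*. A stage has at most $2w\ell$ nodes. Add leaves at the last hub to reach exactly $n$ nodes.

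A *link* is an edge from the last node of a wire to the first node of a wire in the next stage. The stages $i\le0$ form the *tail*. Every wire of the tail is linked to the wire with the same index in the next stage.

For $i\ge1$, the wire $(g,u)$ of stage $i$ has *direction* $u$ and *starts at position* $g$. It *ends at position* $g+(u,0)$ if $i$ is odd, and at $g+(0,u)$ if $i$ is even.

**Routes.** A *route* $\pi=(g,u,u')\in\Gamma^2\times U\times U$ has one wire in each stage. In stages $i\le1$, it is the wire $(g,u)$. Each later wire starts where the previous one ends, and has direction $u$ in odd stages and $u'$ in even stages.

The *private links* of $\pi$ are the $2\ell-1$ links between its consecutive wires in stages $1,\dots,2\ell$. Two such consecutive wires reveal $u$ and $u'$, and then $g$. So distinct routes have disjoint sets of private links.

There are $w\ell^4$ routes. Fix one of them. For every set $Z$ of routes containing it, let $G_Z$ consist of the stages, the leaves, the tail links, and the private links of the routes in $Z$. The fixed route and the hubs make $G_Z$ connected.

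**Neighborhood quality.** Every node is within $2\ell$ hops of a hub, and every hub is within $2\ell$ hops of the $w\ell$ wire nodes of its stage. So every ball of radius $4\ell$ has at least $w\ell\ge n/(24\ell)$ nodes. Hence $\mathcal{NQ}_n\le24\ell$.

**Distances.** Assign *levels* $0,\dots,L$, where $L=3\ell^2-1$, to the wire nodes in their order along the stages. A hub, its spokes, and its leaves get the level of the first nodes of that stage. Every edge changes the level by at most one.

Let $a_\pi$ and $b_\pi$ be the nodes of route $\pi=(g,u,u')$ at levels $0$ and $L$. If $\pi\in Z$, then $d(a_\pi,b_\pi)=L$. We claim that otherwise $d(a_\pi,b_\pi)\ge L+\ell$.

Consider a simple path from $a_\pi$ to $b_\pi$. Inner nodes of wires and spokes have degree two, so if the path uses an edge of a wire or spoke, it traverses all of it. If it traverses a spoke, it has $\ell$ edges that do not change the level, and its length is at least $L+\ell$. If it traverses a wire backwards, its length is at least $L+2(\ell-1)\ge L+\ell$.

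In the remaining case, the path traverses exactly one wire per stage, in order, and uses only links between consecutive wires. The tail links form matchings, so its wire in stage 1 is $(g,u)$. Its wire in stage $2\ell$ is the one containing $b_\pi$, which ends at $g+(\ell u,\ell u')$.

Every private link joins a wire ending at some position to a wire starting at the same position. A sequence of such links therefore preserves the position. So from stage 2 on, each wire of the path starts where the previous one ends. It follows that its directions in the odd stages sum to $\ell u$, and those in the even stages sum to $\ell u'$. By (7), the path uses exactly the wires of $\pi$.

All $2\ell-1$ private links of $\pi$ are absent, so each of these transitions takes at least two edges. The length is at least $L+2\ell-1$, which proves the claim.

**Communication.** Let $A$ be the set of wire nodes at level 0. Since $(1+1/(3\ell))L<L+\ell$, any correct output of $A$ determines $Z$. The set $\mathcal B_{\ell^2-1}(A)$ lies in the tail. The tail has at most $2w\ell^2$ nodes, and their neighbors and initial knowledge do not depend on $Z$. By Lemma 5.1 with $b=w\ell^4-1$, an algorithm that takes $t$ rounds satisfies $t\ge\ell^2$ or $2t\gamma w\ell^2\ge w\ell^4-2$. Hence $t\in\Omega(\ell^2/\gamma)$. ∎

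## 6 Bounds on Competitiveness

We use two consequences of Theorem 1.

- An algorithm that takes $\tilde O(X\cdot\mathcal{NQ}_n)$ rounds on every graph has competitiveness $\tilde O(X)$ in HYBRID$_0$.
- Suppose every algorithm needs $\tilde\Omega(X^2)$ rounds on some member of a family of graphs with $\mathcal{NQ}_n\in O(X)$. Then the best competitiveness is $\tilde\Omega(X)$ in both models.

In particular, Lemma 5.4 gives competitiveness $\tilde\Omega(\sqrt s)$, and Lemma 5.5 gives $\tilde\Omega(\ell)$. The instances of Lemma 5.4(1) belong to both weighted settings, and our weighted algorithms apply to both.

*Proof of Theorem 2.* The upper bounds follow from Theorem 6 and (1). The lower bounds are trivial for $\varepsilon>1/6$, so let $\varepsilon\le1/6$.

Put $s=\min\{\lfloor1/(2\varepsilon)\rfloor,\lfloor\sqrt{n/5}\rfloor\}$, reading $1/0$ as $\infty$. Then $\varepsilon(s+1)<1$ and $5s^2\le n$. Lemmas 5.3(2) and 5.4(3) give $\tilde\Omega(\min\{\varepsilon^{-1/2},n^{1/4}\})$.

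If $\varepsilon\ge n^{-1/28}$, put $\ell=\lfloor1/(3\varepsilon)\rfloor\ge2$. Then $24\ell^{28}\le n$ and $\varepsilon\le1/(3\ell)$. Lemma 5.5 gives $\tilde\Omega(1/\varepsilon)$. ∎

*Proof of Theorem 3.* Let $q=\lfloor n^{1/(3\alpha+4)}/3\rfloor$. If $q=0$, the lower bound is trivial. Otherwise, apply Lemma 5.4(1) with the parameters from the proof of Theorem 5.

For the upper bound, [CHLS24, Theorem 7] gives stretch $1+\beta\log n$ in $\tilde O(2^{1/\beta}\mathcal{NQ}_n)$ rounds for every $0<\beta\le1$. Take $\beta=\min\{1,(\alpha-1)/\log n\}$. ∎

*Proof of Theorem 4.* For part 1, the case $k=1$ is (1). Let $k\ge2$ and $q=\mathcal{NQ}_n$. If $q\le n^{e_k}$, flooding takes $O(q^2)\subseteq O(qn^{e_k})$ rounds. Otherwise, run the algorithm of Theorem 7. Up to polylogarithmic factors, its running time divided by $q$ is at most

$$1+\big(n/q^{k+1}\big)^{1/(2k)}\le1+n^{1/(3k+1)}\quad\text{for odd }k,$$

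$$1+\big(n/q^{k+1}\big)^{1/(2k+1)}\le1+n^{1/(3k+2)}\quad\text{for even }k.$$

For part 2, take the cores of Lemma 5.3(2) and (3). For $k=1,2,3,7$, the product $sw_0$ is $O(s^2)$, $O(s^4)$, $O(s^5)$, and $O(s^{11})$, respectively. In each case this is $O(s^{1/(2e_k)})$. Let $s$ be the largest number of the form $2^{2j+1}$ with $5sw_0\le n$. Consecutive candidates differ by a factor of 4, so $\sqrt s\in\Omega(n^{e_k})$. Lemma 5.4(1) with $\zeta=\min\{1,2k+1-\alpha\}$ completes the proof. ∎
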